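# Newtonshot: a scalable Tucker decomposition with a $\tilde O(K^{-3/2})$ convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Tucker decomposition of a tensor that is read one subtensor at a time. For their algorithm *Singleshot*, Traoré, Bérar and Rakotomamonjy proved a rate $O(K^{-1/2})$ on the squared gradient norm after $K$ sweeps, assuming bounded iterates. We propose *Newtonshot*, a deterministic algorithm with the same memory and the same cost per pass over the data, up to constants. It attains the rate $\tilde O(K^{-3/2})$ for every tensor and every initialization, without ending above the initial error. The bound needs no assumption on the iterates and does not depend on the mode sizes or on a condition number. It also improves on the rate $\tilde O(K^{-6/5})$ of accelerated gradient methods, which is optimal for general smooth functions. Finally, we prove that *Singleshot* cannot beat $K^{-1}$ by more than logarithmic factors in the worst case, even with exact line search.

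## 1 Introduction

The Tucker decomposition summarizes a multiway data set by a small core tensor and one loading matrix per mode. These latent factors often fit in memory when the data do not. The data must then be read piece by piece, and the cost of an algorithm is governed by its number of passes. Our goal is to reduce the number of passes needed to reach an approximate stationary point, while storing only a constant number of copies of the factors.

### 1.1 Related work and main limitations

*Singleshot* [1] is a cyclic block gradient method whose gradients are accumulated over subtensors. Its authors bound the mean squared gradient norm by $O(K^{-1/2})$, so the best iterate has gradient norm at most $\varepsilon$ after $O(\varepsilon^{-4})$ sweeps. They also bound the objective gap of an inexact variant under further hypotheses on its trajectory. Other first-order and block methods need $\tilde O(\varepsilon^{-2})$ iterations [2, 3]. Convergence of the whole sequence, and sometimes fast asymptotic rates, are known for related alternating schemes [4, 5, 6]. These results give no rate that is uniform over tensors.

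A second line of work treats general smooth functions. With Lipschitz first and third derivatives, $\tilde O(\varepsilon^{-5/3})$ gradients suffice [7], and this exponent is optimal in high dimension [8, 9]. To our knowledge it is the best dimension-free exponent previously available within our memory budget, granting bounded iterates. Spectral decay of the Hessian is exploited in [10], which gives $\tilde O(\varepsilon^{-17/10})$ for a Lipschitz Hessian of bounded Frobenius norm.

Smaller exponents have come at a price in the number $D$ of variables. Adil et al. [11] use $\tilde O(D+D^{1/3}\varepsilon^{-3/2})$ gradients. The closest results are those of Hinder [12], who obtains the exponent $4/3$ with a factor polynomial in $D$, and of He and Zhang [13], who obtain it counting full Hessian evaluations. Higher-order methods [14] do not count the cost of storing and minimizing a Taylor model. Sketching [15] needs few passes, but its memory grows with $1/\varepsilon$.

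### 1.2 Main contributions

- We prove that $\tilde O(\varepsilon^{-4/3})$ passes suffice, with memory $O(D)$ and no dependence of the pass count on the mode sizes (Theorem 1).
- We prove that the rate of [1] is sharp for its step sizes, and that steps up to exact line search cannot beat $K^{-1}$, in both cases up to logarithms (Theorem 2).

Several ingredients are borrowed:

- the core-based preconditioner, as in [16];
- the reuse of one Hessian under third-order smoothness [17, 13];
- the conversion of a failed convexity test into descent [7, 18];
- the fast convergence of conjugate gradients (CG) on a clustered spectrum [19];
- the removal of small core components, as in [5, 20];
- the frequency doubling of Nesterov's Chebyshev–Rosenbrock function [21], for the lower bound.

Two points remove the dimension factor. The preconditioned Tucker Hessian has few outlying eigenvalues, in a number controlled by the smallest singular value of the core. A pruning threshold proportional to the progress already made then makes the *average* cost of a Newton step polylogarithmic in $1/\varepsilon$.

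## 2 Notations & Definitions

We write $\mathcal G_{(m)}$ for the mode-$m$ matricization of a tensor and $\times_m$ for the mode-$m$ product. Multiplication in all modes is written $\mathcal G\times\{A_m\}$. The Frobenius or Euclidean norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. The notation $\tilde O$ hides logarithmic factors.

A *point* is a tuple of blocks $x=(\mathcal G,A_1,\dots,A_N)$, with $\mathcal G\in\mathbb R^{J_1\times\dots\times J_N}$, $A_m\in\mathbb R^{I_m\times J_m}$, $J_m\le I_m$ and $N\ge2$. As in [1], $\|x\|_*$ is the sum of the norms of the blocks. We set
$$\tau(x)=\mathcal G\times\{A_m\},\qquad J=\max_mJ_m,\qquad D=\prod_mJ_m+\sum_mI_mJ_m .$$

## 3 Piecewise tensor decomposition: *Newtonshot*

### 3.1 Tucker decomposition and problem statement

Let $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ be scaled so that $\|\mathcal X\|\le1$, and let
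$$f(x)=\tfrac12\|\tau(x)-\mathcal X\|^2 .$$
Given $x_{\rm init}$, we seek $\hat x$ with $\|\nabla f(\hat x)\|_*\le\varepsilon$ and $f(\hat x)\le f(x_{\rm init})$. The second requirement matters, since the origin is always stationary.

The function $f$ is a sum over subtensors [1]. A *pass* reads each subtensor once and accumulates one value, one gradient or one Hessian–vector product.

A point with fewer columns is identified with its padding by zeros. Padding changes neither $f$ nor $\|\nabla f\|_*$, because each new partial derivative contains a zero column or a zero core slice.

A point is *normalized* if $A_m^\top A_m=I$ for all $m$ and $\mathcal G=\mathcal X\times\{A_m^\top\}$. In that case
$$\|\mathcal G\|\le1,\qquad f(x)=\tfrac12\big(\|\mathcal X\|^2-\|\mathcal G\|^2\big),\tag{1}$$
and we put $\sigma(x)^2=\min_m\lambda_{\min}(\mathcal G_{(m)}\mathcal G_{(m)}^\top)$.

The routine **Normalize** replaces each $A_m$ by the orthonormal factor of its thin QR factorization and recomputes the core. It takes one pass and does not increase $f$.

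### 3.2 The local step

For $0<\varepsilon\le1/2$, define
$$\mu=\varepsilon^{2/3},\qquad r=\frac{\varepsilon^{1/3}}{12(N+1)},\qquad \omega=\frac{r\sqrt\mu}{1000},\qquad \gamma=\frac{\omega^2}{16}=\frac{\varepsilon^{4/3}}{48000^2(N+1)^2},$$
$$\Lambda=33(N+1),\qquad \ell=\lceil\log_2(\Lambda/\mu)\rceil,\qquad \delta=\frac{2^{-\ell}\mu r}{6000\Lambda}.$$

Fix a normalized point $x$. We work in the space $\mathcal T$ of increments $h=(\dot{\mathcal G},\dot A_1,\dots,\dot A_N)$ such that $A_m^\top\dot A_m=0$ for all $m$. On $\mathcal T$, set
$$\phi(h)=f(x+h)-f(x),\qquad \psi(h)=\phi(h)+\tfrac\mu2\|h\|^2,\qquad H=\nabla^2\phi(0),\qquad B=H+\mu I .$$
We write $|u|=\langle u,Bu\rangle^{1/2}$ whenever this is real. We call $h$ a *descent point* if $\phi(h)\le-\gamma$.

The preconditioner $P:\mathcal T\to\mathcal T$ is
$$Ph=\Big((1+\mu)\dot{\mathcal G},\ \big(\dot A_m(\mathcal G_{(m)}\mathcal G_{(m)}^\top+\mu I)\big)_{m\le N}\Big).$$
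By (1), $\mu I\preceq P\preceq2I$. Put
$$M=P^{-1/2}BP^{-1/2},\qquad \beta^2=\frac{4Jf(x)}{\sigma(x)^2+\mu},\qquad n=\Big\lceil(1+5\beta^2)\log_2\frac{16}\mu+\log_2\frac1\delta\Big\rceil .$$

The local step uses three routines. CG always starts at zero and stops if its residual vanishes.

**Escape$(v)$.** End the local step and return, as a descent point, whichever of $\pm rv/\|v\|$ has the smaller value of $\phi$.

**Solve$(b)$.** Let $c=P^{-1/2}b$. Generate the first $n+1$ CG directions for $(M-\frac\mu4I)z=c$. As soon as a direction $p$ satisfies $\langle p,Mp\rangle\le\frac\mu4\|p\|^2$, call Escape$(P^{-1/2}p)$. If none does, run $n$ CG iterations on $Mz=c$ and return $P^{-1/2}z$.

**Test$(V)$**, for a subspace $V$ of dimension at most 3. If some nonzero $v\in V$ has $\langle v,Hv\rangle\le-\frac\mu2\|v\|^2$, call Escape$(v)$. Otherwise take a basis $(b_i)$ of $V$ that is orthonormal for $|\cdot|$, and evaluate $\phi$ at all the points
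$$\tfrac{r\sqrt\mu}{5}(\pm b_i\pm b_j\pm b_k),\tag{2}$$
with repeated indices allowed. If one of them is a descent point, end the local step and return it.

> **Algorithm 1 (local step at $x$).** Set $h_{-1}=h_0=0$. For $t=0,\dots,\ell$:
> 1. $s_t\leftarrow$ Solve$(-\nabla\psi(h_t))$.
> 2. Call Test$(V_t)$, where $V_t=\operatorname{span}(h_{t-1},h_t,s_t)$.
> 3. If $t=0$ and $|s_0|>\omega/2$, return the descent point $\omega s_0/(2|s_0|)$.
> 4. $h_{t+1}\leftarrow h_t+s_t$.
>
> If the loop completes, return the *final point* $h_\ell$.

### 3.3 *Newtonshot*

The routine **Prune$(y,s)$** acts on a normalized point $y$. While some $\mathcal G_{(m)}\mathcal G_{(m)}^\top$ has an eigenvector $v$ with eigenvalue at most $s$, it takes a matrix $W$ whose columns form an orthonormal basis of $v^\perp$, and sets $A_m\leftarrow A_mW$ and $\mathcal G\leftarrow\mathcal G\times_mW^\top$. The point stays normalized. By (1), each removal increases $f$ by at most $s/2$.

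> **Algorithm 2 (*Newtonshot*).** Inputs: $\mathcal X$, $x_{\rm init}$, and $\varepsilon,\theta\in(0,1/2]$.
>
> Set $x_0=y_0=$ Normalize$(x_{\rm init})$. For $k=1,2,\dots$:
> 1. Run the local step at $x_{k-1}$, obtaining $h$.
> 2. If $h$ is a final point, return $\hat x=$ Normalize$(x_{k-1}+h)$.
> 3. Set $y_k=$ Normalize$(x_{k-1}+h)$ and $x_k=$ Prune$\big(y_k,\ 2\theta k\gamma/(NJ)\big)$.

### 3.4 Discussions

The algorithm stores a constant number of vectors of length $D$, in addition to the workspace of one gradient computation of [1] (Section C).

It can also be run with values and gradients only. Indeed, $\nabla f$ is a polynomial of degree $2N+1$, so a Hessian–vector product is an exact linear combination of $2N+2$ gradients. The gain over the lower bounds of [8, 9] therefore comes from the Tucker structure.

## 4 Theoretical result

Complete proofs are given in the supplementary material.

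### 4.1 Convergence result of *Newtonshot*

Let $f_0=f(x_0)\le\min\{f(x_{\rm init}),1/2\}$ and $f_{\rm best}=\min_{k\ge0}f(y_k)$.

**Theorem 1.** *There is an absolute constant $C\ge1$ such that, for every $\mathcal X$ with $\|\mathcal X\|\le1$ and every $x_{\rm init}$, Newtonshot stops after at most*
$$C\Big(1+\frac{N^3J^2f_0}{\theta\,\varepsilon^{4/3}}\Big)\log^3\frac N\varepsilon\tag{3}$$
*passes. Its output $\hat x$ is normalized and satisfies*
$$\|\nabla f(\hat x)\|_*\le\varepsilon,\qquad f(\hat x)\le f_0-(1-\theta)(f_0-f_{\rm best})\le f(x_{\rm init}).$$
*In particular, a budget of $K\ge3$ passes yields*
$$\|\nabla f(\hat x)\|_*^2\le\Big(\frac{16\,C\,N^3J^2\log^3K}{K}\Big)^{3/2}\tag{4}$$
*whenever the right-hand side is at most $1/4$.*

**Remark 1.** The output may have multilinear rank smaller than $(J_1,\dots,J_N)$, but pruning gives up at most a fraction $\theta$ of the progress. It never occurs for ranks $(1,\dots,1)$. It also never occurs when $x_{\rm init}$ fits $\mathcal X$ strictly better than every tensor of smaller multilinear rank.

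**Remark 2.** One may start from the output of any other method. Every upper bound on the approximation error of that method then holds together with (4).

### 4.2 Lower bound for *Singleshot*

A *block step* replaces one block $a$ by $a-\eta\,\partial_af$. Let $\eta^*$ denote the exact line-search value of $\eta$.

**Theorem 2.** *For every large enough $d$, there are a unit tensor $\mathcal X\in(\mathbb R^{2d+1})^{\otimes4}$ and a normalized point $x_0$ of ranks $(1,1,1,1)$ with the following property. Let $\nu\ge1$, and let $x_1,x_2,\dots$ be generated by block steps, in any order, with $0<\eta\le\eta^*/\nu$. Then, for all $k\le\nu4^d$, every block of $x_k$ has norm at most 2 and*
$$\|\nabla f(x_k)\|_*\ge 2^{-d}d^{-16}/10 .$$

One sweep consists of five block steps, so we take the least $d$ with $\nu4^d\ge5K$.

With $\nu=1$, all the iterates of the first $K$ sweeps have squared gradient norm $\Omega(1/(K\log^{32}K))$. This includes alternating least squares, which coincides with exact line search in rank one.

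The steps analyzed in [1] are at most $\delta_2/\sqrt K$ for a fixed $\delta_2$. Since $\eta^*\ge2^{-8}$ while the blocks have norm at most 2, induction shows that $\nu=\sqrt K/(256\delta_2)$ is admissible for large $K$. The lower bound then becomes $\Omega(1/(\sqrt K\log^{32}K))$.

## 5 Conclusion

*Newtonshot* improves the worst-case rate of piecewise Tucker decomposition from $K^{-1/2}$ to $\tilde O(K^{-3/2})$ and removes the boundedness assumption. Block gradient steps up to exact line search cannot achieve this rate. The result is theoretical: it assumes exact arithmetic, and its constants are large. It concerns stationarity rather than global optimality, and we do not know whether the exponent $3/2$ is optimal with memory $O(D)$.

---

# Supplementary material

## A Properties on the derivatives of the decomposition

In this section $x$ is a normalized point. We first bound the derivatives of $f$ near $x$, independently of the mode sizes.

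**Property 1 (Derivative bounds).** *If $\|h\|\le1/(N+1)$ and $j\ge1$, then $\|\nabla^jf(x+h)\|_{\rm op}\le2^{j+3}(N+1)^{j/2}$. Consequently, on the ball $\|h\|\le r$ of $\mathcal T$,*
$$\|\nabla\psi\|\le\Lambda,\qquad\|B\|_{\rm op}\le\Lambda,\qquad\|\nabla^4\phi\|_{\rm op}\le144(N+1)^2=\mu/r^2 .$$

*Proof.* The map $\tau$ is multilinear in its $N+1$ blocks, and $\|\mathcal G\times\{A_m\}\|\le\|\mathcal G\|\prod_m\|A_m\|_{\rm op}$. At $x+h$, each factor on the right is at most $1+1/(N+1)$, and $(1+1/(N+1))^{N+1}\le3$. Expanding over the blocks gives
$$\|\nabla^j\tau(x+h)[u_1,\dots,u_j]\|\le3\prod_i\|u_i\|_*\le3(N+1)^{j/2}\prod_i\|u_i\| .$$
So the $j$-th derivative of $\tau-\mathcal X$ has operator norm at most $4(N+1)^{j/2}$ for every $j\ge0$. The Leibniz rule expresses $2\nabla^jf$ as a sum of $2^j$ terms, each bounded by $16(N+1)^{j/2}$. ∎

The next property shows that the preconditioned Hessian is close to the identity in Frobenius norm.

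**Property 2 (Clustered spectrum).** $\|M-I\|\le\beta$.

*Proof.* Let $\mathcal R=\tau(x)-\mathcal X$. For $h\in\mathcal T$,
$$\langle h,Hh\rangle=\|\nabla\tau[h]\|^2+\langle\mathcal R,\nabla^2\tau[h,h]\rangle .$$
The $N+1$ terms of $\nabla\tau[h]$ are pairwise orthogonal because $A_m^\top\dot A_m=0$. Hence $\|\nabla\tau[h]\|^2+\mu\|h\|^2=\langle h,Ph\rangle$, and $M-I$ represents the quadratic form
$$h\mapsto\langle\mathcal R,\nabla^2\tau[P^{-1/2}h,P^{-1/2}h]\rangle .$$
Its diagonal blocks vanish by multilinearity.

For $\Sigma\subset\{1,\dots,N\}$, let $\mathcal R^\Sigma$ be $\mathcal R$ multiplied by $I-A_mA_m^\top$ in the modes $m\in\Sigma$ and by $A_m^\top$ in the others. Then $\sum_\Sigma\|\mathcal R^\Sigma\|^2=2f(x)$. Put $S_m=(\mathcal G_{(m)}\mathcal G_{(m)}^\top+\mu I)^{-1/2}$ and $s=\sigma(x)^2+\mu$. We have
$$\|S_m\|_{\rm op}^2\le1/s,\qquad\|S_m\|^2\le J/s,\qquad\|S_m\mathcal G_{(m)}\|^2\le J .$$

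The block coupling the core with mode $m$ is the bilinear form
$$(1+\mu)^{-1/2}\langle\mathcal R^{\{m\}},\dot{\mathcal G}\times_m(\dot A_mS_m)\rangle .$$
Its coefficients are the products of an entry of $\mathcal R^{\{m\}}$ with an entry of $(1+\mu)^{-1/2}S_m$. So its squared norm is at most $J\|\mathcal R^{\{m\}}\|^2/s$.

The block coupling modes $m\ne q$ is
$$\langle\mathcal R^{\{m,q\}},\mathcal G'\times_m\dot A_m\times_q\dot A_q\rangle,\qquad\mathcal G'=\mathcal G\times_mS_m\times_qS_q .$$
The coefficient of $(\dot A_m)_{ij}(\dot A_q)_{i'j'}$ is $\sum_k\mathcal R^{\{m,q\}}_{ii'k}\mathcal G'_{jj'k}$, where $k$ runs over the indices of the remaining modes. We have $\|\mathcal G'\|^2\le\|S_q\|_{\rm op}^2\|S_m\mathcal G_{(m)}\|^2\le J/s$. By Cauchy–Schwarz, the squared norm of this block is at most $J\|\mathcal R^{\{m,q\}}\|^2/s$.

Each off-diagonal block appears twice, so $\|M-I\|^2\le4Jf(x)/s=\beta^2$. ∎

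The last property of this section shows that it suffices to control the gradient within $\mathcal T$.

**Property 3 (Full gradient).** *If $h\in\mathcal T$, $\|h\|\le1$ and $\hat x=\mathrm{Normalize}(x+h)$, then $\|\nabla f(\hat x)\|_*\le9N\|\nabla\phi(h)\|$.*

*Proof.* Write $x+h=(\mathcal G',(A_m'))$ and $\zeta=\|\nabla\phi(h)\|$. Let $\mathcal Z$ and $W_m$ be the partial derivatives of $f$ at $x+h$ with respect to the core and the $m$-th matrix. Then $\|\mathcal Z\|\le\zeta$ and $\|(I-A_mA_m^\top)W_m\|\le\zeta$.

With $\mathcal R'=\tau(x+h)-\mathcal X$, we have
$$\mathcal Z=\mathcal R'\times\{A_m'^\top\},\qquad W_m=(\mathcal R'\times_{q\ne m}A_q'^\top)_{(m)}\,\mathcal G_{(m)}'^\top .$$
Thus $A_m'^\top W_m=\mathcal Z_{(m)}\mathcal G_{(m)}'^\top$, that is,
$$A_m^\top W_m=\mathcal Z_{(m)}\mathcal G_{(m)}'^\top-\dot A_m^\top(I-A_mA_m^\top)W_m .$$
Since $\|\mathcal G'\|\le2$, this gives $\|W_m\|\le4\zeta$.

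Factor $A_m'=Q_mC_m$, where $C_m=(I+\dot A_m^\top\dot A_m)^{1/2}$ has its spectrum in $[1,2]$ and $Q_m$ has orthonormal columns. Let $\mathcal G''=\mathcal G'\times\{C_m\}$. At $(\mathcal G'',(Q_m))$, the partial derivatives are $\mathcal Z\times\{C_m^{-1}\}$ and $W_mC_m$, of norms at most $\zeta$ and $8\zeta$. The first equals $\mathcal G''-\hat{\mathcal G}$, where $\hat{\mathcal G}=\mathcal X\times\{Q_m^\top\}$.

Changes of orthonormal bases preserve all these norms, so we may take $\hat x=(\hat{\mathcal G},(Q_m))$. There the core derivative is zero. With $Y_m=(\mathcal X\times_{q\ne m}Q_q^\top)_{(m)}$, the $m$-th derivative is
$$-(I-Q_mQ_m^\top)Y_m\hat{\mathcal G}_{(m)}^\top=(I-Q_mQ_m^\top)\big(W_mC_m+Y_m(\mathcal G''-\hat{\mathcal G})_{(m)}^\top\big).$$
Since $\|Y_m\|\le1$, its norm is at most $9\zeta$. ∎

## B Theoretical analysis

### B.1 Convergence of *Newtonshot*

Let $T=\nabla^3\phi(0)$, and let $\chi(z)=\langle\nabla\phi(0),z\rangle+\frac16T[z,z,z]$ be the odd part of the cubic Taylor polynomial of $\phi$. By Property 1,
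$$\min\{\phi(z),\phi(-z)\}\le-|\chi(z)|+\tfrac12\langle z,Hz\rangle+\tfrac1{24}\mu r^2\qquad(\|z\|\le r).\tag{5}$$
In particular, Escape$(v)$ does return a descent point when $\langle v,Hv\rangle\le-\frac\mu2\|v\|^2$, because $(-\frac14+\frac1{24})\mu r^2\le-\gamma$.

We use two standard facts about CG for a symmetric system with right-hand side $c$ [19]. Let $\mathcal K_j$ be the $j$-th Krylov space.

- As long as the directions have positive curvature, they are mutually conjugate and the first $j$ of them span $\mathcal K_j$. If the residual vanishes, their span is invariant.
- For a positive definite system, the $j$-th iterate minimizes the energy norm of the error over $\mathcal K_j$, and its residual is orthogonal to $\mathcal K_j$.

The following property analyzes the solver without assuming that $B$ is positive definite.

**Property 4 (Solver).** *Solve$(b)$ uses $O(n)$ passes. Either it ends the local step with a descent point, or it returns $s$ such that*
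$$\|Bs-b\|\le\delta\|b\|,\qquad\langle s,Bs\rangle=\langle s,b\rangle .$$

*Proof.* The case $b=0$ is trivial. If Escape is called with $v=P^{-1/2}p$, then $\langle v,Bv\rangle\le\frac\mu4\langle v,Pv\rangle\le\frac\mu2\|v\|^2$. Hence $\langle v,Hv\rangle\le-\frac\mu2\|v\|^2$, and a descent point is returned.

Otherwise, the first CG fact shows that $M-\frac\mu4I$ is positive definite on $\mathcal K_{n+1}$. The shift does not change the Krylov spaces. Let $M'$ be the compression of $M$ to $\mathcal K_{n+1}$. It agrees with $M$ on $\mathcal K_n$, so the second run is CG on the positive definite system $M'z=c$. Orthogonality of the residual gives $\langle s,Bs-b\rangle=0$.

By Property 2, $\|M'-I\|\le\beta$. So the spectrum of $M'$ lies in $[\mu/4,1+\beta]$, and its eigenvalues $\lambda_1,\dots,\lambda_j$ outside $[1/2,3/2]$ number $j\le4\beta^2\le n$. The polynomial
$$q(t)=(1-t)^{n-j}\prod_{i\le j}(1-t/\lambda_i)$$
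has degree $n$ and satisfies $q(0)=1$. On the spectrum of $M'$, its modulus is at most $2^{j-n}(8/\mu)^j\le2^{-n}(16/\mu)^{4\beta^2}$.

Passing from the energy norm to the residual norm costs a factor $\sqrt{4(1+\beta)/\mu}$. Undoing the preconditioning costs a factor $\sqrt{2/\mu}$. Therefore
$$\frac{\|Bs-b\|}{\|b\|}\le\frac{\sqrt{8(1+\beta)}}{\mu}\,2^{-n}\Big(\frac{16}\mu\Big)^{4\beta^2}\le2^{-n}\Big(\frac{16}\mu\Big)^{1+5\beta^2}\le\delta .\qquad∎$$

Call a subspace $V$ *stable* if $|u|^2\ge\frac\mu2\|u\|^2$ for all $u\in V$, and if
$$\big|\langle u,(\nabla^2\phi(h)-H)v\rangle\big|\le\tfrac14|u||v|\qquad\text{for all }u,v,h\in V\text{ with }|h|\le\omega.\tag{6}$$
On a stable subspace, $|\cdot|$ is a norm and
$$\|u\|\le\frac r{500}\cdot\frac{|u|}\omega .\tag{7}$$
The next property shows that a test which finds no descent certifies stability.

**Property 5 (Test).** *Test$(V)$ uses $O(1)$ passes. Either it ends the local step with a descent point, or $V$ is stable.*

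*Proof.* Three Hessian–vector products determine the compression of $H$ to $V$, and there are $O(1)$ points (2). Suppose that no descent point is returned. Then $|u|^2\ge\frac\mu2\|u\|^2$ on $V$.

Each point $z$ in (2) satisfies $\langle z,Hz\rangle\le|z|^2\le\frac9{25}\mu r^2$, and hence $\|z\|\le r$. Neither $z$ nor $-z$ is a descent point, so (5) gives
$$|\chi(z)|\le\gamma+\big(\tfrac9{50}+\tfrac1{24}\big)\mu r^2\le\tfrac14\mu r^2 .$$
Fix $i,j,k$. Multiply $\chi(z)$ by the product of the three signs in (2), and average over the eight choices of signs. The result is $(r\sqrt\mu/5)^3\,T[b_i,b_j,b_k]$. Thus $|T[b_i,b_j,b_k]|\le125/(4r\sqrt\mu)$. Expanding in the basis gives, for $h,u,v\in V$,
$$|T[h,u,v]|\le\frac{125\cdot3^{3/2}}{4r\sqrt\mu}|h||u||v|\le\frac{|h||u||v|}{5\omega}.$$
If $|h|\le\omega$, then $\|h\|^2\le2\cdot10^{-6}r^2$. By Taylor's formula and Property 1, the left side of (6) is at most
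$$\tfrac15|u||v|+\frac\mu{2r^2}\|h\|^2\|u\|\|v\|\le\big(\tfrac15+2\cdot10^{-6}\big)|u||v| .\qquad∎$$

Stability of the small subspaces $V_t$ is enough to make Algorithm 1 contract.

**Property 6 (Local step).** *Algorithm 1 uses $O((1+\beta^2)\log^2(N/\varepsilon))$ passes. It returns either a descent point, or a final point $h$ with*
$$\|h\|\le r,\qquad\phi(h)\le0,\qquad\|\nabla\phi(h)\|\le\mu r .$$

*Proof.* The pass count follows from Properties 4 and 5, since $\ell$ and $\log(1/\delta)$ are $O(\log(N/\varepsilon))$. Suppose that neither Solve nor Test ends the step. Then every tested $V_t$ is stable, and
$$|s_t|^2=-\langle s_t,\nabla\psi(h_t)\rangle.\tag{8}$$
If $h$ and $h+u$ lie in a stable subspace and $|h|,|h+u|\le\omega$, then (6) gives
$$\psi(h+u)\le\psi(h)+\langle\nabla\psi(h),u\rangle+\tfrac58|u|^2.\tag{9}$$

Suppose first that $|s_0|>\omega/2$, and let $z=\omega s_0/(2|s_0|)$. By (8) and (9),
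$$\phi(z)\le\psi(z)\le-\tfrac14\omega^2+\tfrac5{32}\omega^2\le-\gamma .$$
So line 3 returns a descent point.

Suppose now that $|s_0|\le\omega/2$. We prove by induction that, for $0\le t\le\ell$,
$$|s_t|\le2^{-t-1}\omega,\qquad|h_{t+1}|\le(1-2^{-t-1})\omega.\tag{10}$$
This holds for $t=0$. Put $\xi_t=Bs_t+\nabla\psi(h_t)$. By Properties 1 and 4, $\|\xi_t\|\le\delta\Lambda$ whenever $\|h_t\|\le r$. This last condition is ensured by (7) and the earlier instances of (10).

For $t\ge1$,
$$\nabla\psi(h_t)=\xi_{t-1}+\int_0^1\big(\nabla^2\phi(h_{t-1}+as_{t-1})-H\big)s_{t-1}\,da .$$
The vectors $h_{t-1},h_t,s_{t-1},s_t$ all lie in $V_t$. Taking the inner product with $s_t$ and using (6) and (8), we get
$$|s_t|\le\tfrac14|s_{t-1}|+\sqrt{2/\mu}\,\delta\Lambda\le2^{-t-2}\omega+2^{-\ell-2}\omega\le2^{-t-1}\omega .$$
The triangle inequality in $V_t$ then bounds $|h_{t+1}|$. This proves (10).

By (8) and (9), $\psi(h_{t+1})\le\psi(h_t)$ for all $t$, so $\phi(h_\ell)\le\psi(0)=0$. By (7) and (10), $\|h_\ell\|\le r/500$ and $\|s_\ell\|\le2^{-\ell}r/1000$. Finally, $\nabla\phi(h_\ell)=\xi_\ell-Bs_\ell-\mu h_\ell$, so
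$$\|\nabla\phi(h_\ell)\|\le\delta\Lambda+\frac{\Lambda2^{-\ell}r}{1000}+\frac{\mu r}{500}\le\mu r .\qquad∎$$

It remains to sum the costs of the local steps. Pruning makes the value of $\beta^2$ at step $k$ decay like $1/k$.

**Proof of Theorem 1.** Suppose that the first $k\ge1$ local steps return descent points. Then
$$\Gamma_k=\sum_{i=1}^k\big(f(x_{i-1})-f(y_i)\big)\ge k\gamma .$$
At most $NJ$ columns are removed in the whole run. Each removal so far has increased $f$ by at most $\theta k\gamma/(NJ)$. Hence
$$f(x_k)\le f_0-\Gamma_k+\theta k\gamma\le f_0-(1-\theta)\Gamma_k.\tag{11}$$
The same bound holds after each individual removal at step $k$. It is strictly below $\|\mathcal X\|^2/2$, so no mode ever loses its last column.

Since $f\ge0$, the total number $k^*$ of descent steps satisfies $k^*\le2f_0/\gamma\le1/\gamma$. The next local step returns a final point. Properties 3 and 6 give
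$$\|\nabla f(\hat x)\|_*\le9N\mu r\le\varepsilon,\qquad f(\hat x)\le f(x_{k^*}).$$
Pruning never decreases $f$, so $f_{\rm best}\ge f_0-\Gamma_{k^*}$, with $\Gamma_0=0$. Together with (11), this proves the bound on $f(\hat x)$.

Let $\beta_k$ be the value of $\beta$ at $x_k$. We have $\beta_0^2\le4Jf_0/\mu$. For $k\ge1$, pruning ensures $\sigma(x_k)^2>2\theta k\gamma/(NJ)$, so $\beta_k^2\le2NJ^2f_0/(\theta\gamma k)$. Therefore
$$\sum_{k=0}^{k^*}(1+\beta_k^2)\le1+\frac{2f_0}\gamma+\frac{4Jf_0}\mu+\frac{2NJ^2f_0}{\theta\gamma}\Big(1+\log\frac1\gamma\Big).$$
Since $1/\gamma=O(N^2\varepsilon^{-4/3})$, Property 6 gives (3).

For (4), take $\theta=1/2$ and $\varepsilon^{4/3}=16CN^3J^2\log^3K/K$. If $\varepsilon\le1/2$, then $N\le K$ and $1/\varepsilon\le K$. Hence (3) is at most $2CN^3J^2\varepsilon^{-4/3}(2\log K)^3=K$. ∎

### B.2 Lower bound for *Singleshot*

We build an objective with a long narrow valley, which follows the orbit of a rotation group, and then tilt it slightly. All asymptotic notation refers to $d\to\infty$ and is uniform in the other variables.

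Identify $\mathbb R^{2d+1}$ with $\mathbb R\times\mathbb C^d$, with coordinates $(z_0,z_1,\dots,z_d)$ and the real inner product. Let $U_s$ fix $z_0$ and multiply $z_j$ by $\exp(\mathrm i2^{j-1}s)$. Its generator has operator norm $2^{d-1}$. Define the bilinear map
$$Q(a,b)=\Big(\big(\operatorname{Re}(a_j\bar b_j)-a_0b_0\big)_{1\le j\le d},\ \big(a_0b_{j+1}-a_jb_j\big)_{1\le j<d}\Big).$$
It satisfies $\|Q(a,b)\|\le4\sqrt d\,\|a\|\|b\|$. Let $w_j$ be the real-linear map from tensors to $\mathbb C$ defined by $w_j(a\otimes b\otimes c\otimes z)=a_0b_0c_0z_j$. It is 1-Lipschitz.

With $\kappa=d^{-6}$, define the tensor $\mathcal W$ by
$$\langle\mathcal W,a\otimes b\otimes c\otimes z\rangle=S(a,b,c,z)-\kappa\langle Q(a,b),Q(c,z)\rangle+\kappa^2a_0b_0c_0\operatorname{Re}z_1,$$
where $S(a,b,c,z)=\frac12\big(\langle a,b\rangle\langle c,z\rangle+\langle a,c\rangle\langle b,z\rangle\big)$. The first two terms are unchanged when $U_s$ is applied to all four vectors. The three terms have Frobenius norms at most $2d+1$, $16d(2d+1)^2\kappa$ and $\kappa^2$. So $\|\mathcal W\|\le3d$ for large $d$.

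Let $z^0=U_{\pi/2}(1,\dots,1)/\sqrt{d+1}$ and $\mathcal Y_0=(z^0)^{\otimes4}$. Then $Q(z^0,z^0)=0$ and $\operatorname{Re}z^0_1=0$, so $\langle\mathcal W,\mathcal Y_0\rangle=1$. We take
$$\mathcal X=\mathcal W/\|\mathcal W\|,\qquad x_0=(1/\|\mathcal W\|,\,z^0,z^0,z^0,z^0).$$

The next property confines every descent method to the valley.

**Property 7 (Sublevel set).** *If $\mathcal Y$ has rank one and $\|\mathcal W-\mathcal Y\|\le\|\mathcal W-\mathcal Y_0\|$, then:*

1. *$\|\mathcal Y\|=1+o(1)$ and $\|\mathcal W-\mathcal Y_0\|^2-\|\mathcal W-\mathcal Y\|^2=O(d^{-5})$;*
2. *$|w_j(\mathcal Y)|=(1+o(1))d^{-2}$ for all $j$;*
3. *$\arg w_{j+1}(\mathcal Y)-2\arg w_j(\mathcal Y)\in2\pi\mathbb Z+o(1)$ for all $j<d$.*

*Proof.* Write $\mathcal Y=\lambda\,a\otimes b\otimes c\otimes z$ with unit vectors and $\lambda>0$, and put $F=\langle\mathcal W,\mathcal Y\rangle/\lambda$. Then
$$0\le\|\mathcal W-\mathcal Y_0\|^2-\|\mathcal W-\mathcal Y\|^2=2\lambda F-\lambda^2-1=F^2-1-(\lambda-F)^2 .$$
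Thus $F\ge1$. Also $F\le1+16d\kappa+\kappa^2$, and item 1 follows.

Let $\rho$ be the largest distance, up to sign, between the two vectors of a pair appearing in $S$. Then $S\le1-\rho^2/4$. Since $F\ge1$, we get $S=1-O(d^{-5})$ and $\rho=O(d^{-5/2})$.

Change signs so that $z_0\ge0$ and $a,b,c$ lie within $2\rho$ of $z$. As $S$ is close to 1 both before and after, the number of sign changes is even, and $\mathcal Y$ is unchanged. Replacing $a,b,c$ by $z$ changes $\langle Q(a,b),Q(c,z)\rangle$ by at most $96d\rho$. So $F\ge1$ gives
$$\kappa\|Q(z,z)\|^2\le-\rho^2/4+96d\kappa\rho+\kappa^2\le(96d\kappa)^2+\kappa^2 .$$
Hence $\|Q(z,z)\|=O(d^{-2})$, which means
$$|z_j|^2=z_0^2+O(d^{-2}),\qquad z_0z_{j+1}=z_j^2+O(d^{-2}).$$
Summing the first relation over $j$ gives $z_0^2=(1+o(1))/d$. So $a_0,b_0,c_0,z_0$ and all the $|z_j|$ equal $(1+o(1))d^{-1/2}$. Items 2 and 3 follow from $w_j(\mathcal Y)=\lambda a_0b_0c_0z_j$. ∎

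**Proof of Theorem 2.** Put $\mathcal Y_k=\|\mathcal W\|\,\tau(x_k)$.

*Step 1: decrease and boundedness.* In rank one, $\eta^*$ is the inverse square of the product of the norms of the other four blocks. Let $\Pi$ be the orthogonal projector onto the tensors obtained by varying the updated block, and let $t=\eta/\eta^*\le1/\nu$. Then
$$\mathcal Y_{k+1}=(1-t)\mathcal Y_k+t\,\Pi\mathcal W,$$
and so
$$\|\mathcal W-\mathcal Y_k\|^2-\|\mathcal W-\mathcal Y_{k+1}\|^2=(2/t-1)\|\mathcal Y_{k+1}-\mathcal Y_k\|^2\ge\nu\|\mathcal Y_{k+1}-\mathcal Y_k\|^2 .$$
Hence Property 7 applies to every $\mathcal Y_k$, and
$$\sum_k\|\mathcal Y_{k+1}-\mathcal Y_k\|^2=O(d^{-5}/\nu).\tag{12}$$

The ball $\{\mathcal Y:\langle\mathcal Y,\mathcal Y-\mathcal W\rangle\le0\}$ contains $\mathcal Y_0$ and every $\Pi\mathcal W$. By convexity it contains every $\mathcal Y_k$. So $\langle a,\partial_af\rangle=\langle\tau,\tau-\mathcal X\rangle\le0$ for each block $a$, and no block norm ever decreases. The product of the five block norms grows by a total factor $\|\mathcal Y_k\|=1+o(1)$. Therefore each of them stays at most 2.

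*Step 2: slow motion.* Let $\alpha_j^k$ be an argument of $w_j(\mathcal Y_k)$. Start from $\alpha_j^0=2^{j-1}\pi/2$, and choose each later value nearest to the previous one. By (12) and item 2 of Property 7,
$$|\alpha_j^{k+1}-\alpha_j^k|=O(d^2)\,\|\mathcal Y_{k+1}-\mathcal Y_k\|=o(1).$$
The differences $\alpha_{j+1}^k-2\alpha_j^k$ start at 0, move by $o(1)$ per step, and stay within $o(1)$ of $2\pi\mathbb Z$. They are therefore $o(1)$ for all $k$. Hence
$$\alpha_1^k=2^{1-d}\alpha_d^k-\sum_{j=1}^{d-1}2^{-j}(\alpha_{j+1}^k-2\alpha_j^k)=2^{1-d}\alpha_d^k+o(1).$$
For $k\le\nu4^d$, Cauchy–Schwarz and (12) give $|\alpha_d^k-\alpha_d^0|=O(2^dd^{-1/2})$. So $\alpha_1^k=\pi/2+o(1)$, and $\operatorname{Im}w_1(\mathcal Y_k)=(1+o(1))d^{-2}$.

*Step 3: the gradient.* Apply $U_s$ to the four loading vectors of $x_k$, and differentiate $f$ at $s=0$. Only the last term of $\mathcal W$ contributes, and the derivative equals
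$$\frac{\kappa^2\operatorname{Im}w_1(\mathcal Y_k)}{\|\mathcal W\|^2}\ge\frac{d^{-16}}{10}.$$
By the chain rule and Step 1, this derivative is at most $2^{d-1}\cdot2\cdot\|\nabla f(x_k)\|_*$. ∎

## C Space and time complexity analysis

The recursions of [1, Section 3.2] compute $\nabla f$ one subtensor at a time, using only additions and multiplications. Applying the product rule to each operation computes a Hessian–vector product in the same pass, with a constant factor more time and memory. The core needed by Normalize is $-\partial_{\mathcal G}f$ evaluated at a zero core.

CG and Test each keep $O(1)$ vectors of length $D$. Algorithm 1 keeps only $h_{t-1}$, $h_t$ and $s_t$. No Hessian or Krylov basis is stored.

The projections, QR factorizations and small eigendecompositions do not read the data. They cost $O(NJD)$ operations per pass and per removed column, and at most $NJ$ columns are removed in the whole run.
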